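# ADVERSARIAL TRAINING ON SEPARABLE DATA: A SHORT PROOF AND THE CORRECT RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *The Effect of Adversarial Training: A Theoretical Characterization* states that adversarial training of a linear classifier converges in direction to the hard margin solution of SVM, and claims the rate $O((\log t)^{-(1+\varepsilon^*)})$. This rate is false, as a dataset of two points shows. We give a short, self-contained proof of all the other assertions under the original hypotheses, and replace the rate by the best possible one, $O(\log\log t/\log t)$. The proof compares the weight of each data point with the speed of the classifier along the SVM direction. It needs no convergence bound for the loss and no genericity assumption. For the logistic loss and data in the unit ball, we also show that the claimed rate holds exactly when the mean of the support vectors is parallel to the SVM solution.

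## 1 INTRODUCTION

Adversarial training (Madry et al., 2018) fits a model to the worst perturbation of each data point. For a linear classifier, a decreasing loss $\ell$ and $l_2$ perturbations of radius $\varepsilon$, it minimizes

$$\mathcal L(w)=\frac1N\sum_{i=1}^N\ell\big(w^Tx_i-\varepsilon\|w\|\big),\tag{1}$$

where the labels are absorbed into the $x_i$. Let $\hat w$ be the hard margin solution of SVM, and let

$$D(w)=\left\|\frac{w}{\|w\|}-\frac{\hat w}{\|\hat w\|}\right\|.$$

When the margin exceeds $\varepsilon$, Theorem 1 of the paper named above, cited here as [EAT], makes three assertions about the gradient flow $w(t)$ and the gradient descent (GD) iterates $w_k$ with step size $\eta$:

1. $w(t)=O(\log t)\,\hat w+o(\log t)$.
2. $\lim_{t\to\infty}D(w(t))\le O((\log t)^{-(1+\varepsilon^*)})$, for an explicit $\varepsilon^*$ that is positive when $\varepsilon>0$.
3. $\|w_k-w(k\eta)\|=O(\eta)$, and hence $\lim_kD(w_k)\le\lim_kD(w(k\eta))+O(\eta)$.

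Read literally, the second assertion says that the limit is zero, and with that reading we prove the whole theorem. However, [EAT] intends it as a bound on $D(w(t))$ itself. **With that reading the theorem is false, so it cannot be proved at full strength.** We prove the optimal bound under the same hypotheses (Theorem 1 and Example 1), and then determine when the claimed acceleration occurs (Theorem 2).

The simplification is to measure everything against the coordinate $\rho$ of $w$ along $\hat w$. After one elementary lemma, convergence in direction takes one line. The optimal rate takes one potential function, and the passage to GD takes one energy inequality.

### 1.1 RELATED WORK

For standard training, Soudry et al. (2018) prove the rate $O(\log\log t/\log t)$ on all separable datasets. They have a short argument for the flow with exponential loss on generic data, while degenerate data require a separate description of all unbounded components of the iterates. Ji et al. (2020) give a short convexity proof of convergence in direction for standard training. It gives no rate, and takes the limit of the regularization path as an input.

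For adversarial training, Charles et al. (2019) bound the loss and the margin. Li et al. (2019) treat the exponential loss. They first bound the risk, then obtain $D=O((\log t)^{-1/2})$, and show that the component orthogonal to $\hat w$ is bounded if the support vectors span the space. Their polynomial speed-up lets the radius depend on the training horizon, whereas our radius is fixed.

The closest work is Feng & Paudice (2026). They prove the rate $O(\log\log t/\log t)$ for the logistic loss and $l_\infty$ perturbations, show it is tight on a two-point dataset similar to our Example 1, and remark that their results largely extend to other norms. We therefore do not claim this rate as new. Their proof constructs a sequence of comparison points and bounds the accumulated loss differences and squared steps. It covers large step sizes, which ours does not. Our analysis of the flow uses no comparison points and no loss values, and only needs the tail of $\ell'$ up to constant factors.

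Several ingredients are borrowed. The inequality $\dot\rho\ge\delta A$ below is the perceptron argument, used in this setting by Li et al. (2019). Bounding the growth of $\rho$ through one point of small margin appears in Wu et al. (2023) and Feng & Paudice (2026). The use of $ze^{-z}\le1$ follows Soudry et al. (2018) and [EAT]. Lemma 2 is an analogue of the perceptron boundedness theorem (Block & Levin, 1970), and its potential adapts a construction from scattering theory (Graf, 1990). The discretization estimate follows the energy method of Nochetto et al. (2000). No result of these papers is assumed.

## 2 NOTATIONS AND ASSUMPTIONS

**Notations.** The data are $x_1,\dots,x_N\in\mathbb R^d$, and $R=\max_i\|x_i\|$. The SVM solution $\hat w$ minimizes $\|w\|$ subject to $w^Tx_i\ge1$ for all $i$. Put

$$u=\frac{\hat w}{\|\hat w\|},\qquad \gamma=\frac1{\|\hat w\|},\qquad \gamma_i=u^Tx_i\ge\gamma,\qquad S=\{i:\gamma_i=\gamma\}.$$

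**Definition 1.** *For $\varepsilon\ge0$, separable data are $\varepsilon$-strongly linearly separable if $\delta:=\gamma-\varepsilon>0$.*

This is equivalent to the definition in [EAT], where $\gamma$ is called $\varepsilon_1$ and $\varepsilon^*=|S|\varepsilon\delta/N$. We write $w=\rho u+h$ with $h\perp u$, and call $h$ the residual. We also write

$$m_i=w^Tx_i-\varepsilon\|w\|,\qquad a_i=-\ell'(m_i)/N,\qquad A=\sum_ia_i.$$

The flow and GD start at the same point $w_0$ and follow

$$\dot w=-\nabla\mathcal L(w)=\sum_ia_ix_i-\varepsilon A\frac w{\|w\|},\qquad w_{k+1}=w_k-\eta\nabla\mathcal L(w_k).\tag{2}$$

We use the following parts of the three assumptions of [EAT].

**Assumption 1.** *The loss $\ell$ is positive and convex, $\ell'<0$, and $\ell'$ is Lipschitz on every half-line $[z,\infty)$.*

**Assumption 2.** *There are $C_1,C_2>0$ with $C_1e^{-z}\le-\ell'(z)\le C_2e^{-z}$ for all large $z$.*

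**Assumption 3.** *There are constants $c_1\in\mathbb R$ and $c_2>0$, independent of $\eta$, such that $\min_im_i\ge c_1$ and $\|w\|\ge c_2$ along the flow and at the iterates.*

For small $\eta$, Assumption 3 holds automatically if $\mathcal L(w_0)<\ell(0)$ (see the end of Appendix C). Finally, the triangle inequality gives, for nonzero $v,w$,

$$\left\|\frac v{\|v\|}-\frac w{\|w\|}\right\|\le\frac{2\|v-w\|}{\|w\|}.\tag{3}$$

When $\rho>0$, projecting onto $u^\perp$ for the lower bound and taking $v=\rho u$ for the upper bound gives

$$\|h\|/\|w\|\le D(w)\le2\|h\|/\|w\|.\tag{4}$$

## 3 ADVERSARIAL TRAINING CONVERGES TO THE HARD MARGIN SOLUTION

Throughout, the data are $\varepsilon$-strongly linearly separable and Assumptions 1–3 hold. The key lemma says that a point with large $h^Tx_i$ has exponentially small weight relative to $\dot\rho$. It is proved in Appendix A.

**Lemma 1.** *Along the flow, $\dot\rho>0$ and $\rho(t)\ge\delta^{-1}\log t-O(1)$. Moreover, there is a constant $K$ such that, for all $i$ and $t$,*

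$$a_i\le K\dot\rho\,\exp\big(-(\gamma_i-\gamma)\rho-h^Tx_i\big).\tag{5}$$

Convergence in direction follows at once. Fix $t_0$ with $\rho(t_0)\ge2$. By (2), every orthogonal projection $P$ satisfies

$$\frac12\frac d{dt}\|Pw\|^2=\sum_ia_i\,x_i^TPw-\varepsilon A\frac{\|Pw\|^2}{\|w\|}.\tag{6}$$

Take the projection onto $u^\perp$, drop the negative terms, and use (5) and $ze^{-z}\le1$. For $t\ge t_0$,

$$\frac12\frac d{dt}\|h\|^2\le NK\dot\rho,\qquad\text{so}\qquad\|h\|^2=O(\rho)\quad\text{and}\quad D(w(t))\to0.\tag{7}$$

The main theorem adds the size of $\rho$, the optimal rate and the statement for GD.

**Theorem 1.** *As $t\to\infty$, the flow $w(t)=\rho(t)u+h(t)$ satisfies*

$$\rho(t)=(1+o(1))\frac{\log t}{\gamma-\varepsilon},\qquad\|h(t)\|=O(\log\log t),\qquad D(w(t))=O\Big(\frac{\log\log t}{\log t}\Big).\tag{8}$$

*There are constants $\eta_0,C>0$ such that, for all $0<\eta\le\eta_0$ and all $k\ge0$,*

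$$\|w_k-w(k\eta)\|\le C\eta,\qquad|D(w_k)-D(w(k\eta))|\le\frac{2C\eta}{\|w(k\eta)\|}.\tag{9}$$

*In particular, $D(w_k)=O(\log\log k/\log k)$ for each such $\eta$.*

The proof is in Appendices B and C. We make three remarks.

- Appendix B is needed only for the optimal rate. The literal statement of [EAT] follows from Lemma 1, (7) and Appendix C.
- The constant in (9) does not depend on $k$. The recursion in equation (24) of [EAT] multiplies the error by $1+\eta L$ at each step, so it only controls bounded time intervals.
- The case $\varepsilon=0$ is included, so the same proof covers standard training on all separable datasets, including degenerate ones.

## 4 WHEN ADVERSARIAL TRAINING CONVERGES FASTER

### 4.1 The Claimed Rate Fails in General

The following example works for every admissible loss.

**Example 1.** *Let $x_1=(1,0)$, $x_2=(1,1)$, $0<\varepsilon<1$ and $w_0=(1,0)$. Then all hypotheses hold, and*

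$$\liminf_{t\to\infty}\ \frac{\log t}{\log\log t}\,D(w(t))\ge\frac{1-\varepsilon}2.\tag{10}$$

*Proof.* Here $\hat w=(1,0)$, $\gamma=1$ and $S=\{1,2\}$. Assumption 3 holds because $\mathcal L(w_0)=\ell(1-\varepsilon)<\ell(0)$. With $w=(\rho,q)$, equation (2) gives

$$0<\dot\rho\le A,\qquad\dot q=a_2-\varepsilon Aq/\|w\|.$$

Since $\dot q>0$ whenever $q=0$, we have $q\ge0$ throughout. Also $m_2=m_1+q$, so the two-sided bound (11) in Appendix A gives $a_2\ge c_3Ae^{-q}$ for some $c_3>0$. Hence, whenever $\rho$ is large and $q\le\frac12\log\rho$,

$$\dot q\ge A\Big(\frac{c_3}{\sqrt\rho}-\frac{\log\rho}{2\rho}\Big)\ge\frac A\rho\ge\frac{\dot\rho}\rho.$$

Thus, for large $\rho$, the function $f=q-\frac12\log\rho$ satisfies $df/d\rho\ge1/(2\rho)$ wherever $f\le0$. Since $\int^\infty d\rho/\rho$ diverges, $f$ becomes positive and stays positive. Now (10) follows from (4) and $\|w\|\sim\rho\sim(1-\varepsilon)^{-1}\log t$. $\square$

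By (9), GD has a lower bound of the same order. So the rate in Theorem 1 is optimal, and the rate in [EAT] is false. The derivation of equation (47) there uses $x_i^Th\le0$ for *every* support vector, but optimality of $\hat w$ guarantees this only for *some* support vector. In Example 1, $x_2^Th\to+\infty$.

### 4.2 Balanced Support Vectors Give Acceleration

**Definition 2.** *The support vectors are balanced if their mean $\bar x=|S|^{-1}\sum_{i\in S}x_i$ is parallel to $\hat w$, that is, $\bar x=\gamma u$.*

**Theorem 2.** *Let $\varepsilon>0$ and $\kappa=\varepsilon/\delta$.*

*(a) If the support vectors are balanced, then $D(w(t))=O((\log t)^{-(1+\kappa)})$. This order is exact when $N=1$ and $h(0)\ne0$.*

*(b) If they are not balanced and $e^z\ell'(z)$ has a limit as $z\to\infty$, then $\limsup_{t\to\infty}D(w(t))\log t>0$.*

The proof is in Appendix D. The limit in (b) exists for the logistic and exponential losses. If the data lie in the unit ball, then $\delta\le1$, and so $\kappa\ge\varepsilon\delta\ge\varepsilon^*$. For these losses and data, the rate claimed in [EAT] therefore holds if and only if the support vectors are balanced.

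## 5 CONCLUSION

Convergence of adversarial training to the hard margin direction follows from the single weight bound (5). At a fixed radius, the worst-case rate is $\log\log t/\log t$, and GD stays within $O(\eta)$ of the flow for all time. The acceleration claimed in [EAT] fails in general. For balanced support vectors an acceleration does occur, with exponent $\varepsilon/(\gamma-\varepsilon)$ in place of $\varepsilon^*$.

## REFERENCES

[EAT] *The Effect of Adversarial Training: A Theoretical Characterization.* Manuscript.

H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 26:229–235, 1970.

Z. Charles, S. Rajput, S. Wright and D. Papailiopoulos. Convergence and margin of adversarial training on separable data. arXiv:1905.09209, 2019.

Y. Feng and A. Paudice. Adversarial training with large step sizes: Implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.

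G. M. Graf. Asymptotic completeness for $N$-body short-range quantum systems: A new proof. *Commun. Math. Phys.*, 132:73–101, 1990.

Z. Ji, M. Dudík, R. E. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.

Y. Li, E. X. Fang, H. Xu and T. Zhao. Inductive bias of gradient descent based adversarial training on separable data. arXiv:1906.02931, 2019.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

R. H. Nochetto, G. Savaré and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.*, 53:525–589, 2000.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. arXiv:2305.11788, 2023.

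## A PROOF OF LEMMA 1

*Proof.* The function $-e^z\ell'(z)$ is continuous and positive. By Assumption 2, it lies between two positive constants on $[c_1,\infty)$. Hence there are $c,c'>0$ such that, along the flow,

$$ce^{-m_i}\le a_i\le c'e^{-m_i}.\tag{11}$$

The KKT conditions express $\hat w\neq0$ as a nonnegative combination of support vectors. Since $h^T\hat w=0$, some $j\in S$ has $h^Tx_j\le0$. For this $j$, which may depend on $t$,

$$m_j\le\gamma\rho-\varepsilon\|w\|\le\delta\rho,\qquad m_i-m_j\ge(\gamma_i-\gamma)\rho+h^Tx_i.\tag{12}$$

Taking the inner product of (2) with $u$ gives

$$\dot\rho=\sum_ia_i\Big(\gamma_i-\frac{\varepsilon\rho}{\|w\|}\Big)\ge\delta A\ge\delta c\,e^{-m_j}.\tag{13}$$

The first part of (12) now gives $\frac d{dt}e^{\delta\rho}\ge c\delta^2$, so $\rho(t)\ge\delta^{-1}\log(c\delta^2t)$. Dividing (11) by (13) and using the second part of (12) gives (5) with $K=c'/(c\delta)$. $\square$

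## B ORDER OF THE RESIDUAL

We repeat the computation (7) with $\|h\|$ replaced by a nearby potential. The potential is chosen so that only points of very small weight can increase it.

**Lemma 2.** $\|h(t)\|=O(\log\rho(t))$.

*Proof.* For $I\subseteq\{1,\dots,N\}$, let $P_I$ be the orthogonal projection onto $(\{u\}\cup\{x_i:i\in I\})^\perp$, so that $P_\emptyset w=h$. Let $\sigma>0$ be a lower bound for the finitely many nonzero numbers $\|P_Ix_i\|$, and put $M=1+(R+1)^2/\sigma^2$. Fix $T>t_0$, put $\lambda=\log\rho(T)>0$, and define

$$V=\max_I\sqrt{\|P_Iw\|^2+M^{|I|}\lambda^2}.$$

Then $\|h\|\le V\le\|h\|+M^{N/2}\lambda$. At a given time, let $I$ attain the maximum, and write $p=P_Iw=P_Ih$ and $s=M^{|I|/2}\lambda$. We claim that

$$x_i^Tp>0\quad\Longrightarrow\quad x_i^Th\ge\lambda.\tag{14}$$

Comparing $I$ with $\emptyset$ gives $\|h-p\|^2=\|h\|^2-\|p\|^2\le s^2$. If $x_i^Tp>0$, then $P_Ix_i\ne0$, so $i\notin I$. Comparing $I$ with $I\cup\{i\}$ gives

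$$\frac{(x_i^Tp)^2}{\|P_Ix_i\|^2}=\|p\|^2-\|P_{I\cup\{i\}}w\|^2\ge(M-1)s^2.$$

Therefore $x_i^Tp\ge(R+1)s$, and $x_i^Th\ge x_i^Tp-Rs\ge s\ge\lambda$. This proves (14).

As a maximum of finitely many $C^1$ functions of $t$, the function $V$ is locally Lipschitz. Wherever it is differentiable, its derivative equals that of any function attaining the maximum. By (6), (14), (5) and $\|p\|\le V$, for almost every $t\in[t_0,T]$,

$$\dot V\le\frac1V\sum_{i:\,x_i^Tp>0}a_i\,x_i^Tp\le NRKe^{-\lambda}\dot\rho=NRK\,\frac{\dot\rho}{\rho(T)}.$$

Integrating over $[t_0,T]$ gives $\|h(T)\|\le\|h(t_0)\|+M^{N/2}\log\rho(T)+NRK$. $\square$

## C PROOF OF THEOREM 1

*Proof.* **The flow.** By (7), $\|h\|=o(\rho)$, so $m_i\ge(\delta-o(1))\rho$ for every $i$. Fix $0<\delta'<\delta$. By (11) and the equality in (13),

$$\dot\rho\le(R+\varepsilon)A=O(e^{-\delta'\rho}).$$

Hence $e^{\delta'\rho}=O(t)$. Letting $\delta'\uparrow\delta$ and using the lower bound in Lemma 1 gives $\rho\sim\delta^{-1}\log t$. Lemma 2 and (4) give the rest of (8).

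**Gradient descent.** The function $\mathcal L$ is convex, because each $m_i$ is concave and $\ell$ is convex and decreasing. On the set

$$\Omega=\{w:\|w\|\ge c_2/2,\ \min_im_i\ge c_1-1\},$$

the maps $\ell'(m_i)$ and $w/\|w\|$ are bounded and Lipschitz. So on $\Omega$ the gradient $\nabla\mathcal L$ is bounded by some $G$ and is $\beta$-Lipschitz for some $\beta$. Let

$$\eta\le\eta_0:=\min\Big\{\frac1\beta,\ \frac{c_2}{2G},\ \frac1{(R+\varepsilon)G}\Big\}.$$

Each $m_i$ is $(R+\varepsilon)$-Lipschitz, so Assumption 3 puts every segment $[w_k,w_{k+1}]$ inside $\Omega$. With $g_k=\nabla\mathcal L(w_k)$, smoothness on this segment gives

$$\tfrac\eta2\|g_k\|^2\le\mathcal L(w_k)-\mathcal L(w_{k+1}).\tag{15}$$

Interpolate the iterates by $v(t)=w_k-(t-k\eta)g_k$ on $[k\eta,(k+1)\eta]$. Convexity at $w=w(t)$ and at $w_k$, followed by smoothness on the segment, gives

$$\begin{aligned}\frac12\frac d{dt}\|w-v\|^2&=\nabla\mathcal L(w)^T(v-w)+g_k^T(w-w_k)-g_k^T(v-w_k)\\&\le\mathcal L(v)-\mathcal L(w_k)-g_k^T(v-w_k)\ \le\ \frac\beta2\eta^2\|g_k\|^2.\end{aligned}$$

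Integrating from $w(0)=v(0)$ and summing (15), we obtain for all $t$

$$\|w(t)-v(t)\|^2\le\beta\eta^3\sum_k\|g_k\|^2\le2\beta\mathcal L(w_0)\,\eta^2.$$

This is the first bound in (9). The second follows from (3), and together with (8) it gives the rate for $w_k$. $\square$

**On Assumption 3.** Suppose $\mathcal L(w_0)<\ell(0)$. The closed set $\{\mathcal L\le\mathcal L(w_0)\}$ omits the origin. Each $m_i$ is bounded below on it, because $\ell(m_i)\le N\mathcal L(w_0)$ and $\ell(z)\to\infty$ as $z\to-\infty$. So we can choose $c_1,c_2$ valid on the whole set. The flow stays in this set and exists for all time, since the gradient is bounded there. For $\eta\le\eta_0$, the iterates stay in it by induction using (15).

## D PROOF OF THEOREM 2

*Proof.* By (7), $\|h\|=O(\sqrt\rho)$ and $\|w\|=\rho+O(1)$. Hence (5), and then the equality in (13), give for some $\mu>0$

$$\frac{a_i}{\dot\rho}=O(e^{-2\mu\rho})\quad(i\notin S),\qquad\frac A{\dot\rho}=\frac1\delta+O\Big(\frac1\rho\Big).\tag{16}$$

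We use $\rho$ as the time variable.

(a) Put $b=\gamma\rho-\varepsilon\|w\|$, so that $m_i=b+h^Tx_i$ for $i\in S$. Since $-\ell'$ is nonincreasing, $-\ell'(b+z)z\le-\ell'(b)z$ for every real $z$. Balance therefore gives

$$\sum_{i\in S}a_i\,h^Tx_i\le-\frac{\ell'(b)}N\,|S|\,h^T\bar x=0.$$

With $H=\|h\|^2$, equations (6) and (16) yield

$$\frac{dH}{d\rho}\le\Big(-\frac{2\kappa}\rho+O(\rho^{-2})\Big)H+O(e^{-\mu\rho}).\tag{17}$$

Both $\rho^{-2}$ and $\rho^{2\kappa}e^{-\mu\rho}$ are integrable at infinity, so Gronwall's inequality shows that $\rho^{2\kappa}H$ is bounded. By (4) and (8), $D(w(t))=O((\log t)^{-(1+\kappa)})$.

If $N=1$, then $h^Tx_1=0$. Equation (6) is then linear and homogeneous in $H$, so $H(0)>0$ implies $H>0$ throughout. Moreover, (17) holds with equality and without its last term. Thus $\rho^{2\kappa}H$ has a positive limit, and the order is exact by (4).

(b) Suppose $D(w(t))\log t\to0$. Then $h\to0$ by (4) and (8). For $i,j\in S$ we have $m_i\to\infty$ and $m_i-m_j\to0$. The limit of $e^z\ell'(z)$ is nonzero by Assumption 2, so $a_i/a_j\to1$. By (16), $a_i/\dot\rho$ tends to $1/(\delta|S|)$ for $i\in S$ and to $0$ otherwise. Projecting (2) onto $u^\perp$ gives

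$$\frac{dh}{d\rho}=\sum_i\frac{a_i}{\dot\rho}(x_i-\gamma_iu)-\frac{\varepsilon A}{\dot\rho}\,\frac h{\|w\|}\ \longrightarrow\ \frac{\bar x-\gamma u}\delta\ne0.$$

Since $\rho\to\infty$, this contradicts $h\to0$. $\square$
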